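# The Price of Extrapolation in Differentially Private Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When some patients are almost never treated, the average treatment effect (ATE) is often estimated by extrapolating an outcome model. Only one number is released, so one may hope that the cost of privacy depends neither on overlap nor on the size of the model. We show that it depends on both. We consider outcome models of entropy $d$ that extrapolate well enough for the non-private minimax error to be $n^{-1/2}+d/n$ at every level of overlap. Without overlap, the minimax error under $\zeta$-Gaussian differential privacy is
$$\frac1{\sqrt n}+\frac dn+\frac1{n\zeta}+\frac{d^{1/4}}{n^{3/4}\zeta^{1/2}},$$
up to a factor $\log^{3/4}n$ on the last term. The lower bound behind this term already holds in a linear model. With overlap the term disappears: the first three terms are attainable up to a factor $n^{o(1)}$, with no model for the propensity score.

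## 1 Introduction

Observational studies often contain groups of patients who almost always receive the same treatment. Inverse propensity weights are then very large, and analysts turn to the G-Formula, which fills in the missing outcomes with a regression model. If the model is correct and extrapolates well, poor overlap need not harm accuracy.

Differential privacy (DP) seems to strengthen the case for this approach. Lebeda, Even, Bellet and Josse (2025) privatize the G-Formula, inverse propensity weighting (IPW) and augmented IPW by averaging nuisance models over $K$ folds. Their two weighting estimators need more noise as overlap worsens. Their G-Formula needs noise of order $1/(K\zeta)$ at any overlap, and they suggest it for the low-overlap regime. They also argue that a privacy cost growing with model complexity is unnecessary when only the ATE is published.

These observations concern the noise at a given $K$, and the accompanying utility theorem for the G-Formula assumes a mean squared regression error of $o(1/n)$. They leave the following question open.

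> If an outcome model makes overlap irrelevant without privacy, is overlap also irrelevant with privacy?

**Contributions.** The answer is no. Let $\eta$ be the overlap, and set
$$R_0=\frac1{\sqrt n}+\frac dn+\frac1{n\zeta},\qquad \rho=\frac{d^{1/4}}{n^{3/4}\zeta^{1/2}}.$$
Here $R_0$ is the non-private rate plus the cost of privatizing a sample mean. We prove three bounds.

1. Every private estimator has worst-case error at least of order $R_0+\min\{\rho,1/(n\zeta\eta)\}$.
2. For every outcome class of entropy $d$, error of order $R_0+\rho\log^{3/4}n$ is attainable, even when $\eta=0$.
3. For fixed $\eta>0$, error $n^{o(1)}R_0$ is attainable with an arbitrary unknown propensity score.

In particular, root-$n$ estimation without overlap requires $\zeta\gtrsim\sqrt{d/n}$. Up to logarithms, this is the budget needed to release *all* $d$ coefficients of a linear regression at the non-private rate (Cai, Wang and Zhang, 2021).

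## 2 Preliminaries

### 2.1 Causal Inference Framework

We observe i.i.d. records $(X_i,A_i,Y_i)_{i\in[n]}$ with covariates $X_i\in\mathcal X$, treatments $A_i\in\{0,1\}$ and outcomes $Y_i=Y_i(A_i)$. The potential outcomes lie in $[0,1]$ and are independent of $A_i$ given $X_i$. Write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \tau=\mathbb E[\mu_1(X)-\mu_0(X)].$$

**Assumption 1 (Outcome models).** For $a\in\{0,1\}$, $\mu_a$ belongs to a known class $\mathcal F_a$ of functions $\mathcal X\to[0,1]$. Some subset $\mathcal F_a'\subseteq\mathcal F_a$ of at most $e^d$ functions is a $1/n$-net of $\mathcal F_a$ in supremum norm.

The classes need not be convex. A model that is Lipschitz in $p$ bounded parameters has $d=O(p\log n)$.

**Assumption 2 (Extrapolation).** For $a\in\{0,1\}$ there is an unknown function $\alpha_a:\mathcal X\to[-B,B]$ such that, for all $h\in\mathcal F_a-\mathcal F_a$,
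$$\mathbb E[h(X)]=\mathbb E[\pi_a(X)\alpha_a(X)h(X)],\qquad \mathbb E[h(X)^2]\le B\,\mathbb E[\pi_a(X)h(X)^2].$$

Thus bounded weights on one arm balance the model, and prediction errors on that arm control prediction errors on the population.

**Assumption 3 (Overlap).** We have $\pi_0,\pi_1\ge\eta$, where $\eta\in[0,1/4]$ may be zero.

Positive overlap implies Assumption 2 with $B=1/\eta$. Our interest is in keeping $B$ fixed while $\eta$ decreases. Throughout, $B\ge14$ is fixed, $3\le d\le n$ and $\zeta\ge1/n$. Constants $c,C>0$ depend only on $B$ and may change from line to line.

### 2.2 Non-Private ATE Estimators

Given a fitted model $\hat f$, an augmented balancing estimator of $\mathbb E[Y(1)]$ is
$$\frac1n\sum_{i=1}^n\big[\hat f(X_i)+w_i(Y_i-\hat f(X_i))\big].$$
The weights $w_i$ vanish on controls. They are chosen so that $\sum_i(1-w_i)h(X_i)$ is small for every plausible regression error $h$. This corrects the first-order bias of the G-Formula without a propensity model.

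### 2.3 Differential Privacy

An algorithm satisfies $\zeta$-Gaussian differential privacy ($\zeta$-GDP) if its outputs on datasets differing in one record are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\zeta,1)$. We use the following facts (Dong, Roth and Su, 2022).

- Adding $\mathcal N(0,s^2/\zeta^2)$ noise to a statistic of sensitivity $s$ is $\zeta$-GDP.
- Any function of two $(\zeta/\sqrt2)$-GDP releases with independent noise is $\zeta$-GDP.
- On neighboring datasets, the outputs of a $\zeta$-GDP algorithm are within $\zeta/2$ in total variation.

We study the minimax risk
$$R(n,d,\zeta,\eta)=\sup_{\mathcal X,\mathcal F_0,\mathcal F_1}\ \inf_{\hat\tau\ \zeta\text{-GDP}}\ \sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau|,$$
where the classes and the distribution $\mathcal P$ satisfy Assumptions 1–3. Privacy is required on all datasets.

## 3 Related Work

Besides Lebeda et al. (2025), work on private observational ATE estimation includes private IPW (Lee et al., 2019; Ohnishi and Awan, 2024; Guha and Reiter, 2025), output perturbation with stable nuisance learners (Schröder et al., 2025), and propensity score blocking (Stewardson, White and Groce, 2026). These methods rely on propensity scores. Lee and Chen (2026) bound the sensitivity of balancing weights by strong convexity in order to learn private treatment rules. We know of no earlier private minimax rate for an extrapolating outcome model.

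Asi, Duchi and Talwar (2025) and Brown et al. (2026) study the private release of one parameter of a large model. For a regression coefficient with Gaussian covariates, Brown et al. obtain sample bounds in which dimension and privacy enter essentially additively, given exponential time. Our lower bound shows that this can fail for other designs. It uses the coupling method of Acharya, Sun and Zhang (2018). The sample size $d^{1/3}\epsilon^{-4/3}\zeta^{-2/3}$ needed to make $\rho\le\epsilon$ has the same form as one term in their bound for private identity testing.

Without privacy, balancing estimators are developed by Zubizarreta (2015), Athey, Imbens and Wager (2018), and Hirshberg and Wager (2021). Gu et al. (2026) and Gu (2026) obtain second-order error from a single, possibly non-convex, outcome class. The offset imbalance criterion below and the non-private rate $n^{-1/2}+d/n$ come from this line of work.

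Our privatization step is a Lipschitz extension over subsets of the data, in the manner of Kasiviswanathan et al. (2013), Cummings and Durfee (2020), and Linder et al. (2025). The new part is the construction and analysis of weights for which this extension is accurate. That analysis uses Maurey's sampling argument (Pisier, 1981), chaining, and a convexification modeled on $Q$-aggregation (Dai, Rigollet and Zhang, 2012).

## 4 Differentially Private ATE Estimators

### 4.1 General Framework

We describe the estimator of $\psi=\mathbb E[Y(1)]$ and drop the arm index. The control arm is symmetric, and $\hat\tau_{\rm DP}$ is the difference of the two releases.

Let $\mathcal H=\mathcal F'-\mathcal F'$. This class is symmetric, is bounded by one, and has at most $e^{2d}$ elements. Fix $\Delta>0$.

1. **Outcome estimation.** For each $U\subseteq[n]$, let $f^U$ minimize $\sum_{i\in U}A_i(Y_i-f(X_i))^2$ over $\mathcal F'$, with ties broken by a fixed rule.
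2. **Balancing.** Compute weights $w^U\in\mathbb R^n$ from $(X_i,A_i)_{i\in U}$ alone, supported on the treated patients of $U$.
3. **Scores.** Set $T(U)=\sum_{i\in U}\big[f^U(X_i)+w^U_i(Y_i-f^U(X_i))\big]$.
4. **Aggregation.** Set
$$G(V)=\max_{U\subseteq V}\{T(U)-\Delta|V\setminus U|\},\qquad \bar T=\min_{V\subseteq[n]}\{G(V)+\Delta(n-|V|)\}.$$
5. **Private release.** Output $\hat\psi=\bar T/n+\mathcal N\big(0,8\Delta^2/(n\zeta)^2\big)$, clipped to $[0,1]$.

We use two choices of weights.

**Soft balancing.** Define the offset imbalance
$$I_h^U(w)=\sum_{i\in U}\big[(1-w_i)h(X_i)-h(X_i)^2\big].$$
For a parameter $\lambda>0$, let $w^U$ minimize
$$\frac12\|w\|^2+\frac nd\log\sum_{h\in\mathcal H}\exp\Big(\frac{\lambda d}{n}I_h^U(w)\Big)\quad\text{subject to}\quad |w_i|\le BA_i\mathbf 1\{i\in U\}.\tag{1}$$

**Iterated balancing.** When $\eta>0$, we move the mass of the controls onto the treated in about $\sqrt{\log n}$ rounds. Each round solves a strongly concave program in which any patient can be set aside at a fixed price. Appendix C gives the definition.

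### 4.2 Unified Privacy and Utility Analysis

**Theorem 1 (Privacy analysis).** For every $\Delta>0$ and every rule in step 2, $\hat\tau_{\rm DP}$ is $\zeta$-GDP.

**Theorem 2 (Utility analysis).** Suppose that Assumptions 1–3 hold, and take the constant in $\Delta$ large enough.

(a) Soft balancing with $\lambda=(\rho\log^{3/4}n)^{-1}$ and $\Delta=C(1+\lambda\sqrt{d/n}\,\log^{3/2}n)$ gives, for every $\eta\ge0$,
$$\mathbb E|\hat\tau_{\rm DP}-\tau|\le C\big(R_0+\rho\log^{3/4}n\big).$$

(b) If $\eta>0$, iterated balancing with $\Delta=e^{C\sqrt{\log n}}/\eta$ gives
$$\mathbb E|\hat\tau_{\rm DP}-\tau|\le\frac C{\sqrt{n\eta}}+\frac{e^{C\sqrt{\log n}}}{\eta}\Big(\frac dn+\frac1{n\zeta}\Big).$$

The proofs are in Appendices A–C. The main difficulty is that step 4 searches over all deletions, including those that align the weights with the outcome noise. For soft balancing, deleting $t$ records moves the weights by at most $Lt$, for a suitable $L$. A union bound over deleted sets would then control the noise only at level $Lt^{3/2}$. We show that the possible weight vectors have much smaller metric entropy than their number suggests. This gives the bound $Lt$, up to logarithms, which is what optimality requires.

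### 4.3 Lower Bound and the Role of Overlap

**Theorem 3 (Lower bound).** For all $\eta\in[0,1/4]$, with $1/0=\infty$,
$$R(n,d,\zeta,\eta)\ge c\Big(R_0+\min\Big\{\rho,\frac1{n\zeta\eta}\Big\}\Big).$$
The last term is already necessary in a linear model with $2\lfloor d\rfloor$ bounded features, where Assumption 2 holds on the whole linear span.

The construction, given in Appendix D, has about $d$ strata. In each stratum, the covariates of a few patients determine the sign with which a noisy average of many outcomes should enter the estimate. A non-private analyst reads off these signs. A private analyst cannot depend so strongly on so few records.

Combining Theorems 2 and 3 gives the following.

**Corollary 1.**

(i) If $\eta\le1/(n\zeta\rho)$, and in particular if $\eta=0$, then
$$c(R_0+\rho)\le R(n,d,\zeta,\eta)\le C(R_0+\rho\log^{3/4}n).$$

(ii) If $1/\zeta\ge\max(d,\sqrt n)$, then for every $\eta$, and up to a factor $e^{C\sqrt{\log n}}$, the minimax risk is
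$$\frac1{n\zeta}+\min\Big\{\frac1{n\zeta\eta},\rho\Big\}.$$

For example, let $d=\sqrt n$. Without privacy the risk is of order $n^{-1/2}$ for every $\eta$. With $\zeta=n^{-1/2}$ it is $n^{o(1)}\min\{n^{-1/2}/\eta,\ n^{-3/8}\}$. Overlap affects the rate only through privacy.

**Remark 1 (When the new term matters).** We have $\rho\le n^{-1/2}$ exactly when $\zeta\ge\sqrt{d/n}$. The new term is therefore invisible at a fixed budget. It matters for small budgets, such as those obtained by dividing one budget among many studies.

**Remark 2 (Public designs).** Suppose that only outcomes are protected. Compute $w$ from (1) once, with $U=[n]$ and $\lambda=n/d$, and let $w^U$ be its restriction to $U$. Inequality (3) and Lemmas 1 and 2 below then allow $\Delta=C$, which gives risk $O(R_0)$ for every $\eta$. So $\rho$ is the cost of protecting covariates and treatments.

## 5 Conclusion

An outcome model can replace overlap in the non-private rate, but not in the private one. Without overlap, the complexity of a model that is never released enters the cost of privacy, and we have determined this cost up to $\log^{3/4}n$.

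Our estimators assume a well-specified model and take exponential time, so they establish what is statistically possible. Efficient versions remain open. So does the exact dependence on intermediate values of $\eta$ outside the range of Corollary 1.

## A Unified analysis

Write $\ell=\log n$ and $\bar d=d+\ell$. Whenever a set $U$ is in use, $t=n-|U|$. We identify a function with its vector of values at $X_1,\dots,X_n$, and multiply vectors coordinatewise. Norms and inner products are Euclidean and unnormalized. A subscript $U$ restricts them to $U$.

The *design* is $(X_i,A_i)_{i\in[n]}$. Let $\xi_i=A_i(Y_i-\mu(X_i))$. Given the design, the $\xi_i$ are independent and centered, and each lies in an interval of length one. For any $v$ determined by the design, Hoeffding's inequality gives
$$\mathbb P\big(|\langle v,\xi\rangle|>\|v\|\sqrt{x/2}\big)\le2e^{-x}.\tag{2}$$

### A.1 Proof of Theorem 1

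Let $\bar T_{-i}$ be the minimum in step 4 restricted to sets $V\not\ni i$. It does not depend on record $i$, and $\bar T\le\bar T_{-i}$.

For $V\ni i$, the definition of $G$ gives $G(V\setminus\{i\})\le G(V)+\Delta$. Hence $\bar T_{-i}\le\bar T+2\Delta$. Whatever the value of record $i$, the statistic $\bar T$ therefore lies in $[\bar T_{-i}-2\Delta,\bar T_{-i}]$.

So $\bar T/n$ has sensitivity $2\Delta/n$, each arm is $(\zeta/\sqrt2)$-GDP, and composition finishes the proof. ∎

### A.2 Reduction to properties of the weights

Fix $f^*\in\mathcal F'$ with $\|f^*-\mu\|_\infty\le1/n$. Put
$$h^U=f^U-f^*,\qquad w=w^{[n]},\qquad T^\circ=\sum_i\mu(X_i)+\langle w,\xi\rangle.$$
Since $T(U)=\sum_{i\in U}\mu(X_i)+\langle1-w^U,f^U-\mu\rangle_U+\langle w^U,\xi\rangle$, we have
$$|T(U)-T^\circ|\le t+1+\frac{\|w^U\|}{\sqrt n}+|\langle1-w^U,h^U\rangle_U|+|\langle w^U-w,\xi\rangle|.\tag{3}$$

**Proposition 1.** Let $M$ and $b$ be deterministic. Suppose that, with probability at least $1-C/n$, we have $\|w\|\le M$ and $|T(U)-T^\circ|\le b+\Delta t$ for all $U$. Then
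$$\mathbb E|\hat\psi-\psi|\le C\Big(\frac1{\sqrt n}+\frac{M+b+\Delta/\zeta}{n}\Big).$$

*Proof.* On this event, taking $V=[n]$ in step 4 gives $\bar T\le T^\circ+b$. The inequality $G(V)\ge T(V)$ gives $\bar T\ge T^\circ-b$.

The average of the $\mu(X_i)$ has mean $\psi$ and variance at most $1/n$. Given the design, $\langle w,\xi\rangle$ has second moment at most $\|w\|^2$. The Gaussian noise contributes $C\Delta/(n\zeta)$. Clipping does not increase the error, and it bounds the error by one outside the event. ∎

**Lemma 1.** With probability at least $1-4/n$, we have $\|h^U\|^2\le C(\bar d+t)$ for all $U$.

*Proof.* A variable $Z\in[0,1]$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. By Markov's inequality, (2) and a union bound, with probability at least $1-4/n$ every $h\in\mathcal F'-f^*$ satisfies
$$\|h\|^2\le2n\mathbb E[h^2]+\bar d,\qquad n\mathbb E[Ah^2]\le2\|Ah\|^2+2\bar d,\qquad |\langle h,\xi\rangle|\le\|Ah\|\sqrt{\bar d/2}.$$
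Squared losses lie in $[0,1]$, so the full-sample loss of $f^U$ exceeds that of $f^*$ by at most $t$. Expanding the squares, with $h=h^U$,
$$\|Ah\|^2\le t+2+2\langle h,\xi\rangle\le t+2+\tfrac12\|Ah\|^2+\bar d.$$
Combine this with the first two inequalities and $\mathbb E[h^2]\le B\,\mathbb E[Ah^2]$. ∎

## B Analysis of soft balancing

Put $B'=B+2$, $\beta=\lambda d/n$ and $L=B'\lambda\sqrt{d/n}$.

### B.1 Balance

**Lemma 2.** With probability at least $1-1/n$, for all $U$ and all $h\in\mathcal H$,
$$|\langle1-w^U,h\rangle_U|\le\|h\|^2+C(n/\lambda+\bar d+t).$$

*Proof.* Let $Z=(1-A\alpha(X))h(X)-h(X)^2$. Assumption 2 gives $\mathbb EZ=-\mathbb E[h^2]$, and $|Z|\le B'|h(X)|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{Z/B'^2}\le1$.

Hence, with probability at least $1-1/n$, we have $\sum_iZ_i\le2B'^2\bar d$ for all $h\in\mathcal H$. On this event, the feasible vector $\tilde w_i=A_i\alpha(X_i)\mathbf 1\{i\in U\}$ satisfies
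$$\max_hI_h^U(\tilde w)\le2B'^2\bar d+B't.$$
On the feasible set, the objective (1) lies between $\lambda\max_hI_h^U$ and $\lambda\max_hI_h^U+(B^2/2+2)n$. Comparing $w^U$ with $\tilde w$ gives $\max_hI_h^U(w^U)\le C(n/\lambda+\bar d+t)$. Apply this to $h$ and $-h$. ∎

### B.2 Perturbing the imbalances

For $e\in\mathbb R^{\mathcal H}$, let $W(e)$ minimize
$$J_e(v)=\frac12\|v\|^2+\frac nd\log\sum_h\exp\big(\beta(I_h^{[n]}(v)+e_h)\big)$$
over the box $|v_i|\le BA_i$. The map $W$ depends only on the design, and $W(0)=w$.

Let $\nu$ be the probability distribution on $\mathcal H$ proportional to the summands. Then $\nabla J_e(v)=v-\lambda\mathbb E_\nu h$. By convexity, $v=W(e)$ if and only if
$$v_i=A_i\,\mathrm{clip}_{[-B,B]}\big(\lambda\mathbb E_\nu h(X_i)\big)\quad\text{for all }i.\tag{4}$$

**Lemma 3.** Let $\nu$ be the distribution associated with $e$ and $W(e)$. For every $\delta\in\mathbb R^{\mathcal H}$,
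$$\|W(e+\delta)-W(e)\|^2\le\frac{2n}d\Big(\log\mathbb E_\nu \exp(\beta\delta_h)-\beta\,\mathbb E_\nu\delta_h\Big).$$

*Proof.* Let $v=W(e)$ and $v'=W(e+\delta)$. Optimality of $v'$ gives
$$J_{e+\delta}(v')-J_e(v)\le J_{e+\delta}(v)-J_e(v)=\frac nd\log\mathbb E_\nu\exp(\beta\delta_h).$$
On the other hand, Jensen's inequality gives
$$\begin{aligned}J_{e+\delta}(v')-J_e(v)&=\frac{\|v'\|^2-\|v\|^2}2+\frac nd\log\mathbb E_\nu\exp\big(\beta(\delta_h-\langle v'-v,h\rangle)\big)\\&\ge\frac12\|v'-v\|^2+\langle v-\lambda\mathbb E_\nu h,\,v'-v\rangle+\lambda\,\mathbb E_\nu\delta_h.\end{aligned}$$
The middle term is nonnegative by optimality of $v$. Since $\lambda=\beta n/d$, the claim follows. ∎

### B.3 The noise term

**Lemma 4.** With probability at least $1-1/n$, for all $U$,
$$|\langle w^U-w,\xi\rangle|\le Ct(1+L\ell^{3/2}).$$

*Proof.* We may assume $t\ge1$.

*Deletions are perturbations.* Let $\mathcal Z\subset\mathbb R^{\mathcal H}$ consist of the at most $2n$ vectors
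$$\big(h(X_i)^2-(1\pm B)h(X_i)\big)_{h\in\mathcal H},\qquad i\in[n].$$
Their entries are bounded by $B'$ in absolute value.

Fix $U$, and let $\nu^U$ be proportional to the summands of (1) at $w^U$. Define $\hat w_i$, for *all* $i\in[n]$, by the right side of (4) with $\nu=\nu^U$. The optimality condition for (1) shows that $\hat w=w^U$ on $U$. In particular, $|\langle\hat w-w^U,\xi\rangle|\le Bt$. Set
$$e_h=\sum_{i\notin U}\big[h(X_i)^2-(1-\hat w_i)h(X_i)\big].$$
Then $I_h^{[n]}(\hat w)+e_h=I_h^U(w^U)$, so the distribution associated with $e$ and $\hat w$ is $\nu^U$. By (4), $\hat w=W(e)$. Moreover $e\in t\,\mathrm{conv}(\mathcal Z)$, because $|\hat w_i|\le B$.

It remains to bound $\langle W(e)-W(0),\xi\rangle$ uniformly over $e\in t\,\mathrm{conv}(\mathcal Z)$.

*Covering.* Write $e=t\,\mathbb Ez$ for a random $z\in\mathcal Z$. Take independent copies $z_1,\dots,z_k$ and let $\delta=(t/k)\sum_sz_s-e$. Each $\delta_h$ is centered, and Hoeffding's lemma gives
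$$\mathbb E\exp(\beta\delta_h)\le\exp\big(\beta^2B'^2t^2/(2k)\big).$$
The distribution $\nu$ in Lemma 3 does not depend on $\delta$. That lemma and Jensen's inequality therefore give
$$\mathbb E\|W(e+\delta)-W(e)\|^2\le L^2t^2/k.$$
Consequently, $W(e)$ is within $Lt2^{-j/2}$ of some point $v_j$ of
$$N_j=\Big\{W\Big(t2^{-j}\sum_{s\le2^j}z_s\Big):z_s\in\mathcal Z\Big\},\qquad |N_j|\le(2n)^{2^j}.$$
Set $v_{-1}=W(0)$ and $N_{-1}=\{v_{-1}\}$. Lemma 3 at the origin, with Hoeffding's lemma applied under $\nu$, gives $\|W(e)-v_{-1}\|\le Lt$. Thus $\|v_j-v_{j-1}\|\le3Lt2^{-j/2}$ for all $j\ge0$.

*Chaining.* Let $j^*=\lceil\log_2n\rceil$. The sets $N_j$ depend only on $t$ and the design. By (2) and a union bound, with probability at least $1-1/n$,
$$|\langle v-v',\xi\rangle|\le C\|v-v'\|\sqrt{2^j\ell}$$
for all $t\in[n]$, $0\le j\le j^*$, $v\in N_j$ and $v'\in N_{j-1}$.

Each of the $j^*+1$ links $v_j-v_{j-1}$ then contributes at most $CLt\sqrt\ell$. The remainder contributes at most $\|W(e)-v_{j^*}\|\,\|\xi\|\le Lt$. ∎

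### B.4 Proof of Theorem 2(a)

We have $\|w^U\|\le B\sqrt n$. Inserting Lemmas 1, 2 and 4 into (3) gives, with probability at least $1-6/n$ and for all $U$,
$$|T(U)-T^\circ|\le C(n/\lambda+\bar d)+Ct\big(1+\lambda\sqrt{d/n}\,\ell^{3/2}\big).$$
Since $\rho^2=\sqrt{d/n}/(n\zeta)$, Proposition 1 bounds the risk of each arm by
$$C\big(R_0+1/\lambda+\lambda\rho^2\ell^{3/2}\big).$$
The stated choice of $\lambda$ finishes the proof. ∎

## C Analysis of iterated balancing

### C.1 What overlap provides

For $g\in\mathbb R^U$, define
$$c_U(g)=\inf\Big\{|S|+\sum_{h\in\mathcal H}\theta_h\big(\bar d+\|h\|_{U\setminus S}^2\big):\ S\subseteq U,\ \theta_h\ge0,\ g=\sum_h\theta_hh\text{ on }U\setminus S\Big\}.$$
We extend vectors in $\mathbb R^U$ by zero. The definition gives $0\le c_U\le|U|$ and $c_U(0)=0$. For $s\ge0$, $h\in\mathcal H$ and $g'\in\mathbb R^n$, it also gives
$$c_U(g+sh)\le c_U(g)+s(\bar d+\|h\|^2),\qquad c_{[n]}(g)\le c_U(g)+t,\qquad c_U(g'|_U)\le c_{[n]}(g').\tag{5}$$
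Let $\phi(x)=\min(x^2,1)$.

**Lemma 5.** There is a universal constant $C_0$ such that, with probability at least $1-1/n$, all $g\in\mathbb R^n$ satisfy
$$\eta\sum_i\phi(g_i)\le2\|Ag\|^2+C_0\ell\,\big(c_{[n]}(g)+1\big).$$

*Proof.* We use the following inequality of Klein and Rio (2005, Theorem 1.1). Let $Z$ be the supremum of a countable family of sums $\sum_is_i(V_i)$, where the $V_i$ are independent and each $s_i(V_i)$ is centered and lies in $[-1,1]$. If every sum has variance at most $\sigma^2$, then
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4\mathbb EZ+3x}\Big).$$

Condition on the covariates. By thinning, construct i.i.d. Bernoulli($\eta$) variables $A_i'\le A_i$. Let $\kappa=1/800$. For an integer $k\ge1$ and a set $S$ with $|S|\le\kappa k/\ell$, let $\mathcal G(k,S)$ contain the vectors $g=\sum_h\theta_hh$ with
$$\theta_h\ge0,\qquad\sum_h\theta_h(\bar d+\|h\|_{S^c}^2)\le\kappa k,\qquad\eta\sum_{i\notin S}\phi(g_i)\le k.$$
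Put $Z=\sup_{g\in\mathcal G(k,S)}\sum_{i\notin S}(\eta-A_i')\phi(g_i)$. By continuity, the supremum may be taken over a countable subset.

The function $\phi$ is 2-Lipschitz. Symmetrization and contraction, with random signs $\epsilon_i$, give
$$\mathbb EZ\le4\kappa k\ \mathbb E\max_{h\in\mathcal H}\frac{\sum_{i\notin S}\epsilon_iA_i'h(X_i)}{\bar d+\|h\|_{S^c}^2}\le4\kappa k.$$
The last step holds because there are at most $e^{2d}$ ratios, each sub-Gaussian with variance proxy at most $1/(4\bar d)$.

We may take $\sigma^2=k$ and $x=k/8$, which yields $\mathbb P(Z>k/4)\le e^{-k/200}$. There are at most $(n+1)^{\kappa k/\ell}\le e^{k/400}$ sets $S$. So, for a large constant $C_1\ge8$, with probability at least $1-1/n$ we have $Z\le k/4$ for all $k\ge C_1\ell$ and all such $S$.

On this event, fix $g\in\mathbb R^n$ and let $k=\lceil\eta\sum_i\phi(g_i)\rceil$. If $k<C_1\ell$ or $c_{[n]}(g)\ge\kappa k/\ell$, the claim holds with $C_0=\max(C_1,1/\kappa)$. Otherwise $g$ agrees, off some admissible $S$, with an element of $\mathcal G(k,S)$. Then
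$$\|Ag\|^2\ge\sum_{i\notin S}A_i'\phi(g_i)\ge(k-1-|S|)-k/4\ge k/2,$$
and the claim holds again. ∎

### C.2 One round

Set
$$m=\lceil\sqrt\ell\rceil,\qquad Q=144e^{2m},\qquad\Lambda=\frac{C_0Q\ell}{8\eta},\qquad\omega_i=1+\frac{QA_i}\eta,\qquad\|p\|_\omega^2=\sum_i\omega_ip_i^2.$$
For $p\in\mathbb R^U$, define
$$K_U(p)=\inf\ \mathbb E\Big[\tfrac14\|q-p\|_\omega^2+\#\{i:q_i\ne g_i\}+\Lambda c_U(g)\Big].$$
The infimum is over finitely supported random pairs $(q,g)$ of vectors in $\mathbb R^U$ such that $\mathbb Eq=p$, and $q_i=g_i$ whenever $A_i=1$. The data are held fixed in this expectation.

Adding $\frac14\|p\|_\omega^2$ to $K_U(p)$ replaces $\|q-p\|_\omega^2$ by $\|q\|_\omega^2$ inside the infimum. Mixing the laws of two pairs then shows that $K_U+\frac14\|\cdot\|_\omega^2$ is convex. It is also finite, hence continuous. For $u\in[-1,1]^U$, the function
$$\Phi(p)=\langle u,p\rangle-\tfrac12\|p\|_\omega^2-K_U(p)$$
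therefore has a unique maximizer $p=p_U(u)$, and
$$\Phi(p)-\Phi(p')\ge\tfrac14\|p-p'\|_\omega^2\quad\text{for all }p'.\tag{6}$$

**Lemma 6.** The maximizer $p=p_U(u)$ has the following properties.

1. For all $h\in\mathcal H$, $|\langle u-\omega p,h\rangle_U|\le\Lambda(\bar d+\|h\|^2)$.
2. If $A_i=0$, then $|p_i|\le3$.
3. If $u^\circ\in[-1,1]^n$ and $p^\circ=p_{[n]}(u^\circ)$, then $\|p-p^\circ\|_\omega\le4\|u-u^\circ\|+2\sqrt{\Lambda t}$.
4. On the event of Lemma 5, $\|p\|_\omega\le e^{-m}\|u\|+2\sqrt{\Lambda(1+t)}$.

*Proof.* 1. Add $sh$ to both $q$ and $g$. By (5), $K_U(p+sh)\le K_U(p)+s\Lambda(\bar d+\|h\|^2)$. Insert this into $\Phi(p+sh)\le\Phi(p)$, divide by $s$ and let $s\downarrow0$. Repeat with $-h$.

2. Let $p'$ be $p$ with coordinate $i$ replaced by $u_i$. Replacing $q_i$ by the constant $u_i$ shows that $K_U(p')\le K_U(p)+1$. Thus $0\ge\Phi(p')-\Phi(p)\ge\frac12(u_i-p_i)^2-1$, and $|p_i|\le1+\sqrt2$.

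3. Let $\Phi^\circ$ be the objective for $([n],u^\circ)$. Extending and restricting pairs, (5) gives $K_{[n]}(p)\le K_U(p)+\Lambda t$ and $K_U(p^\circ|_U)\le K_{[n]}(p^\circ)$. Hence
$$\Phi^\circ(p)\ge\Phi(p)+\langle u^\circ-u,p\rangle-\Lambda t,\qquad\Phi(p)\ge\Phi(p^\circ|_U)\ge\Phi^\circ(p^\circ)-\langle u^\circ-u,p^\circ\rangle.$$
Let $x=\|p-p^\circ\|_\omega$. By (6) for $\Phi^\circ$, and since $\omega_i\ge1$, we get $x^2/4\le\|u^\circ-u\|\,x+\Lambda t$. The claim follows.

4. Consider any realization of an admissible pair $(q,g)$. There are three kinds of coordinates.

- If $q_i\ne g_i$, then $u_iq_i\le q_i^2/4+1$.
- If $q_i=g_i$ and $|q_i|>4$, then $u_iq_i\le q_i^2/4$.
- Otherwise, $u_iq_i\le4|u_i|\sqrt{\phi(g_i)}\le32u_i^2/Q+Q\phi(g_i)/8$.

Sum over $i$, and bound $\sum_i\phi(g_i)$ by Lemma 5 and (5). Since $Ag=Aq$, we obtain
$$\langle u,q\rangle\le\tfrac14\|q\|_\omega^2+\#\{i:q_i\ne g_i\}+\Lambda c_U(g)+\frac{32\|u\|^2}Q+\Lambda(1+t).$$
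Taking expectations and then the infimum gives
$$\langle u,p\rangle\le\tfrac14\|p\|_\omega^2+K_U(p)+\frac{32\|u\|^2}Q+\Lambda(1+t).$$
Together with $\Phi(p)\ge\Phi(0)=0$, this yields $\|p\|_\omega^2\le128\|u\|^2/Q+4\Lambda(1+t)$. ∎

### C.3 The weights and the proof of Theorem 2(b)

Start from $u_0=1$ on $U$, and define
$$p_j=p_U(u_j),\qquad u_{j+1}=\tfrac13(1-A)p_j,\qquad w^U=\sum_{j=0}^{m-1}3^jA\,\omega\,p_j.$$
By Lemma 6(2), every $u_j$ lies in $[-1,1]^U$. The weights use only the design on $U$. Telescoping gives, on $U$,
$$1-w^U=3^mu_m+\sum_{j=0}^{m-1}3^j(u_j-\omega p_j).\tag{7}$$

Below, $\Xi$ denotes any factor bounded by $e^{C\sqrt\ell}$. Examples are $\ell$, $Q$, $\eta\Lambda$ and $C^m$. We work on the events of Lemmas 1 and 5.

*Size.* Let $z_j=3^j\|u_j\|$, so that $z_0\le\sqrt n$. Lemma 6(4) gives
$$z_{j+1}\le3^j\|p_j\|_\omega\le e^{-m}z_j+\Xi\sqrt{(1+t)/\eta}.$$
Hence $z_j\le e^{-mj}\sqrt n+\Xi\sqrt{(1+t)/\eta}$ for $j\le m$. Since $m^2\ge\ell$, we have $z_m\le\Xi\sqrt{(1+t)/\eta}$.

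Also $\|A\omega p\|\le\sqrt{2Q/\eta}\,\|p\|_\omega$ for every $p$, and $\sqrt Qe^{-m}=12$. Summing over the rounds,
$$\|w^U\|\le C\sqrt{n/\eta}+\Xi\sqrt{1+t}/\eta.$$

*Balance.* By (7), Lemma 6(1) and Lemma 1,
$$|\langle1-w^U,h^U\rangle_U|\le z_m\|h^U\|+3^m\Lambda(\bar d+\|h^U\|^2)\le\Xi(d+t)/\eta.$$

*Noise.* Mark the iterates for $[n]$ with $\circ$. Then $\|u_0-u_0^\circ\|=\sqrt t$ and $\|u_{j+1}-u_{j+1}^\circ\|\le\|p_j-p_j^\circ\|_\omega/3$. Applying Lemma 6(3) at most $m$ times gives $\|p_j-p_j^\circ\|_\omega\le\Xi\sqrt{t/\eta}$. Therefore
$$\|w^U-w\|\le\Xi\sqrt t/\eta.$$
For each $t\ge1$ there are at most $n^t$ sets $U$. By (2) and a union bound, with probability at least $1-1/n$ and for all $U$,
$$|\langle w^U-w,\xi\rangle|\le C\|w^U-w\|\sqrt{t\ell}\le\Xi t/\eta.$$

Inequality (3) now gives $|T(U)-T^\circ|\le\Xi(d+t)/\eta$ for all $U$. Apply Proposition 1 to each arm with $b=\Xi d/\eta$, $\Delta=\Xi/\eta$ and $M=C\sqrt{n/\eta}+\Xi/\eta$. ∎

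## D Proof of Theorem 3

We rescale outcomes to $[-1,1]$. This changes the risk by a factor of two and preserves Assumption 2. In all constructions, $Y(0)=0$, $\mathcal F_0=\{0\}$ and $Y(1)\in\{\pm1\}$. It suffices to prove each term of the bound separately.

We use two priors indexed by $v\in\{\pm1\}$. Suppose that $v\tau\ge\delta$ on the support of prior $v$, and that the two laws of $\hat\tau$ are within $1/2$ in total variation. Under one of the priors, $v\hat\tau\le0$ then has probability at least $1/4$, so the risk is at least $\delta/4$.

If the two datasets can be coupled to differ in $H$ records on average, the triangle inequality bounds this total variation by $\zeta H/2$. So $\zeta H\le1$ is sufficient.

We also use the following bound. For $\epsilon\le1/4$, let $M_\pm^{(m)}$ be the law of $m$ independent signs with mean $\pm\epsilon$. The Kullback–Leibler divergence per coordinate is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le8\epsilon^2/3$, so Pinsker's inequality gives
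$$\mathrm{TV}\big(M_+^{(m)},M_-^{(m)}\big)\le2\epsilon\sqrt m.\tag{8}$$

### D.1 The extrapolation term

Let $k=\lfloor d\rfloor$ and
$$\epsilon=\tfrac14\min\{\rho,1/(n\zeta\eta)\}\le\tfrac14.$$

**The model.** A covariate consists of a stratum $j\in[k]$ and a type in $\{\mathrm c,\mathrm r,+,-\}$. We call types $+$ and $-$ *markers*. Consider the linear model with parameters $s,s'\in\mathbb R^k$ given by
$$f(j,\mathrm c)=\epsilon s_j,\qquad f(j,\mathrm r)=\epsilon s_j',\qquad f(j,\pm)=\tfrac12(s_j'\mp s_j).$$

For $\theta\in\{\pm1\}^k$ and $v\in\{\pm1\}$, define $\mathcal P_{\theta,v}$ as follows. The stratum is uniform. The outcome regression has $s_j=v\theta_j$ and $s_j'=v$. With $q=3/4-\epsilon$, stratum $j$ has the following distribution.

| Type | Probability | Propensity $\pi_1$ | Mean $\mu_1$ |
|---|---|---|---|
| $\mathrm c$ (commonly treated) | $1/4$ | $1/2$ | $v\theta_j\epsilon$ |
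| $\mathrm r$ (rarely treated) | $q$ | $\eta$ | $v\epsilon$ |
| marker $\theta_j$ | $\epsilon$ | $1/2$ | $0$ |

Let $\mathcal F_1$ consist of these $2^{k+1}\le e^d$ regressions. They are bounded by one on all types, including the marker that does not occur. Assumptions 1 and 3 hold, and
$$v\tau\ge\epsilon(q-\tfrac14)\ge\epsilon/4.$$

**Assumption 2.** Every function in the linear model satisfies
$$f(j,\mathrm r)=\theta_jf(j,\mathrm c)+2\epsilon f(j,\theta_j).\tag{9}$$
Hence $\mathbb E[f]=\mathbb E[\pi_1\alpha_1f]$ for the weights
$$\alpha_1(j,\mathrm c)=2+8q\theta_j,\qquad\alpha_1(j,\mathrm r)=0,\qquad\alpha_1(j,\pm)=2+4q,$$
which are at most $8$ in absolute value. Also by (9), the second moment of $f$ in stratum $j$ is at most
$$\tfrac74f(j,\mathrm c)^2+(\epsilon+6\epsilon^2)f(j,\theta_j)^2\le14\Big(\tfrac18f(j,\mathrm c)^2+\tfrac\epsilon2f(j,\theta_j)^2\Big).$$
So Assumption 2 holds on the whole span with $B=14$, for every $\eta$.

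**The coupling.** Prior $v$ draws $\theta$ uniformly. In the two datasets, give each patient the same stratum, the same treatment and the same category ($\mathrm c$, $\mathrm r$ or marker). The law of these variables does not depend on $(\theta,v)$.

Give treated markers the same outcomes. Couple the outcomes of treated patients of type $\mathrm r$ so that each differs with probability $\epsilon$. This changes at most $n\eta\epsilon$ records on average.

Suppose that stratum $j$ has $m_j$ treated patients of type $\mathrm c$, and let $y$ be their outcome vector. Write $M_\pm=M_\pm^{(m_j)}$. Under prior $v$, the pair $(\theta_j,y)$ has probability $\frac12M_{v\theta_j}(y)$, independently across strata. The marginal law of $y$ is $\frac12(M_++M_-)$ under both priors, so we use the same $y$ in both datasets.

Given $y$, couple the two values of $\theta_j$ optimally. By (8), they differ with overall probability
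$$\sum_y\frac{M_+(y)+M_-(y)}2\cdot\frac{|M_+(y)-M_-(y)|}{M_+(y)+M_-(y)}=\mathrm{TV}(M_+,M_-)\le2\epsilon\sqrt{m_j}.$$
When they differ, the only additional records that change are the $N_j$ markers of stratum $j$.

Conditioning on a given patient being such a marker, and applying Jensen's inequality,
$$\mathbb E[N_j\sqrt{m_j}]\le\frac{n\epsilon}k\sqrt{\frac n{8k}}.$$
Summing over strata and using $k\ge d/2$, we get $H\le n\eta\epsilon+n\epsilon^2\sqrt{n/d}$. Therefore
$$\zeta H\le n\zeta\eta\epsilon+\epsilon^2/\rho^2\le\tfrac14+\tfrac1{16}.$$
The risk is at least $\epsilon/16$.

### D.2 The terms $n^{-1/2}$ and $1/(n\zeta)$

Take a single covariate value, $\pi_1=1/2$ and $\mu_1=v\epsilon$, so that $v\tau=\epsilon$. For $\epsilon=1/(4\sqrt n)$, (8) shows that the two datasets are within $1/2$ in total variation. For $\epsilon=1/(4n\zeta)$, the recordwise coupling has $\zeta H\le\zeta n\epsilon\le1$.

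### D.3 The term $d/n$

This is a standard sparse mixture argument; compare Cai and Guo (2017). Let $N=\lfloor e^d/2\rfloor$ and $\epsilon^2=d/(100n)$, and let $X$ be uniform on $\{\pm1\}^N$. Prior $v$ draws $j\in[N]$ uniformly and sets
$$\pi_1(x)=\frac{1+\epsilon x_j}2,\qquad\mu_1(x)=-\frac{v\epsilon x_j}{1+\epsilon x_j}.$$
There are at most $e^d$ regressions, and $\pi_1\in[0.45,0.55]$, so Assumptions 1–3 hold. Moreover $v\tau=\epsilon^2/(1-\epsilon^2)\ge\epsilon^2$.

Let $\mathcal P_0$ be the law with $\epsilon=0$. The likelihood ratio of one record with respect to $\mathcal P_0$ is
$$L_j=1+\epsilon X_j\big[A(1-vY)-(1-A)\big].$$
Thus $\mathbb E_0[L_jL_{j'}]=1+\frac32\epsilon^2\,\mathbf 1\{j=j'\}$. The chi-squared divergence of either mixture from $\mathcal P_0^n$ is
$$\frac{(1+\frac32\epsilon^2)^n-1}N\le4e^{-0.985d}\le\frac14.$$
Each mixture is therefore within $1/4$ of $\mathcal P_0^n$ in total variation, and the risk is at least $\epsilon^2/4$. This completes the proof of Theorem 3. ∎
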